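\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ut}{\underline{\tau}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\estab}{\epsilon_{\mathrm{stab}}}

\begin{document}

\title{Distributed SGD Generalizes Under Arbitrary Delays:\\ Exact Stability and Sharp Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Asynchronous training removes the synchronization bottleneck of distributed systems, at the price of stale gradients. In this paper, we determine how staleness affects the generalization of stochastic gradient descent (SGD) on Lipschitz, $\beta$-smooth nonconvex losses. Consider $n$ samples, $p$ workers, $T$ updates and learning rate $c/(t+3)$, and let $a=\beta c$. Regatti et al.\ proved a stability bound of order $T^{a(\bar\tau+1)}/n$, where $\bar\tau$ is the maximum delay. We compute the worst-case stability exactly for every delay path. It never increases with any delay, and it is always $O((pT)^{a/(1+a)}/n)$. We then let the delays depend on the data. For three classes of schedulers, we prove high probability bounds and determine the sample size needed for generalization up to logarithmic factors. Data-dependent delays of a single step can raise this size by a power of $T$, yet $\tilde O((pT)^{2a/(1+2a)})$ samples suffice for all delay paths at once, provided $p\le T^{2a}$.
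\end{abstract}

\section{Introduction}

Models trained by SGD often perform well on unseen data. Algorithmic stability offers one explanation: if replacing a training sample barely changes the output, then the training and test losses are close \cite{bousquet,hardt}. Large models are trained on many machines, and asynchronous protocols let the parameter server proceed with gradients computed at outdated iterates. One would like to know how much additional data this requires.

Regatti, Tendolkar, Zhou, Gupta and Liang \cite{regatti} took up this question for $L$-Lipschitz, $\beta$-smooth nonconvex losses. For a fixed delay path bounded by $\bar\tau$ and learning rates $\gamma_t\le c/(t+3)$, their main theorem gives
\begin{equation}\label{eq:old}
\estab\le \frac{2L^2\,(T+3)^{a(\bar\tau+1)}}{n\beta(\bar\tau+1)},\qquad a=\beta c .
\end{equation}
For losses with values in $[0,1]$, they lower the exponent to $k/(k+1)$, where $k=a(\bar\tau+1)$. In both bounds the delay enters the exponent of $T$. Both also require the delays to be independent of the data, which fails when some samples take longer to process than others \cite{dahan}. High probability bounds were left in \cite{regatti} for future work.

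We show that the cost of asynchrony comes from the dependence of the delays on the data, and we measure this cost.

\subsection{Our Contributions}

For fixed delay paths, we give an exact formula for the worst-case stability under any learning rates (Proposition~\ref{prop:exact}). Under the hypotheses of \eqref{eq:old}, the formula replaces the exponent $a(\bar\tau+1)$ by the optimal exponent $a/(1+a)$, with no bound on the delays or on the loss. It also shows that long delays improve stability, and we find the order of this improvement (Theorem~\ref{thm:stab}).

For data-dependent delays, we prove high probability generalization bounds (Theorem~\ref{thm:upper}). We match the resulting sample sizes, up to logarithmic factors, by lower bounds on the generalization error itself (Theorem~\ref{thm:lower}). As an example, take $p=a=1$, for which \eqref{eq:old} needs $n\gg T^{\bar\tau+1}/(\bar\tau+1)$. Up to logarithmic factors, $T^{1/2}$ samples suffice for every fixed path. If a path of the kind allowed in \cite{regatti} is chosen after seeing the data, then $T^{3/5}$ samples are necessary and sufficient. With no restriction on the path, the answer is $T^{2/3}$.

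\subsection{Related Work}

\textbf{Distributed asynchronous SGD:}
Convergence under delays is studied in \cite{agarwal,mishchenko}, and under data-dependent delays in \cite{dahan}. On generalization, the work following \cite{regatti} includes three papers of Deng et al. In \cite{deng23}, they bound the uniform stability of asynchronous decentralized SGD, including the nonconvex case, in terms of the delay and the network. In \cite{deng24}, they use on-average stability to weaken the Lipschitz and smoothness assumptions. In \cite{dengquad}, they prove bounds that decrease with the delay for convex quadratic losses, and they observe the same trend on neural networks. Theorem~\ref{thm:stab} establishes this trend for worst-case stability on nonconvex losses. We know of no earlier matching bounds on the generalization error under data-dependent delays.

\textbf{Generalization error of SGD:}
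Hardt, Recht and Singer \cite{hardt} proved the rate $T^{a/(1+a)}/n$ for serial SGD on bounded losses. We use their coupling of two runs. Zhang et al.\ \cite{zhang} obtained stability lower bounds from quadratic and Huber-type losses, and our extremal loss in Proposition~\ref{prop:exact} is of this type. Remark~\ref{rem:zhang} discusses their nonconvex upper bound.

Our high probability analysis combines Maurey's sampling argument \cite{pisier}, with probabilities proportional to magnitude as in \cite{wangni}, sample compression \cite{littlestone} and chaining \cite{dudley}. Splitting the sample into blocks and conditioning on all but one block follows Feldman and Vondr\'ak \cite{feldman}. In our lower bound, the iterate stores the training set and the loss decodes it, a device used for nonsmooth convex losses in \cite{schliserman}. Here smoothness prevents direct decoding, so we use the delays to transmit an error-correcting code, built by Gilbert's greedy method \cite{gilbert}.

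\section{Problem Formulation and Preliminaries}

We use the model of \cite{regatti}. The training set $\mathcal S=\{\z_1,\dots,\z_n\}$ is drawn i.i.d.\ from a distribution $\mathcal D$. The empirical and population risks of $\w\in\mathbb R^d$ are
\[
F_n(\w)=\frac1n\sum_{i=1}^n f(\w;\z_i),\qquad F(\w)=\E_{\z\sim\mathcal D}f(\w;\z).
\]

\subsection{Distributed Asynchronous SGD}

The indices $1,\dots,n$ are split uniformly at random among $p$ workers, each of which receives $m=n/p$ of them. At update $t$, worker $j$ draws an index $\xi(j,t)$ uniformly from its share, independently of the other draws. We write $\bm\xi$ for the split together with the draws; it is independent of $\mathcal S$. Starting from a fixed $\w_0$, the server computes
\begin{equation}\label{eq:update}
\w_{t+1}=\w_t-\frac{\gamma_t}{p}\sum_{j=1}^p\nabla f\big(\w_{r(j,t)};\z_{\xi(j,t)}\big),\qquad r(j,t)=t-\tau(j,t),
\end{equation}
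for $t=0,\dots,T-1$. The integers $0\le\tau(j,t)\le t$ form the \emph{delay path} $\bm\tau$, and $r(j,t)$ is the \emph{read time}. A path is \emph{ordered} if $\tau(j,t)\le\tau(j,t-1)+1$, that is, if the read times of each worker are nondecreasing. The paths in \cite{regatti} are fixed, ordered and bounded. Throughout, we write
\[
a=\beta c,\qquad \alpha_t=\beta\gamma_t,\qquad \Gamma_t=\sum_{s<t}\gamma_s,\qquad P=pT .
\]

\subsection{Stability and Generalization Error}

Fix a delay path. Let $\w_t$ and $\w'_t$ be the iterates on two datasets that differ in one sample, run with the same $\bm\xi$. The uniform stability is
\[
\estab=\sup_{\mathcal S,\mathcal S',\z}\E_{\bm\xi}\big[f(\w_T;\z)-f(\w_T';\z)\big].
\]
By \cite[Theorem 2.2]{hardt}, $|\E[F(\w_T)-F_n(\w_T)]|\le\estab$. When the delays depend on the data, the two runs may follow different paths. In that case we bound $F(\w_T)-F_n(\w_T)$ directly.

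\section{Stability of Distributed Asynchronous SGD under Fixed Delays}

We make the same assumption on the loss as \cite{regatti}. All proofs are in the appendix.

\begin{assumption}\label{ass}
For every $\z$, the function $f(\cdot;\z)$ is nonnegative, differentiable and $L$-Lipschitz, and its gradient is $\beta$-Lipschitz.
\end{assumption}

Let $\epsilon^*(\bm\tau)$ be the supremum of $\estab$ over all such losses, in all dimensions. Our first result reduces this quantity to a scalar recursion.

\begin{proposition}\label{prop:exact}
Fix any learning rates $\gamma_t\ge0$ and any delay path. Let $J$ be uniform on $\{1,\dots,p\}$ and let $I_0,I_1,\dots$ be Bernoulli$(p/n)$, all independent. Set $Y_0=0$ and
\begin{equation}\label{eq:Y}
Y_{t+1}=Y_t+\frac{\alpha_t}{p}\sum_{j=1}^p\min\big\{1,\;Y_{r(j,t)}+I_t\mathbf 1_{\{j=J\}}\big\}.
\end{equation}
Then $\epsilon^*(\bm\tau)=(2L^2/\beta)\,\E Y_T$, and the supremum is attained in dimension one. Moreover, $\epsilon^*(\bm\tau)$ is nondecreasing in each $\gamma_t$ and nonincreasing in each $\tau(j,t)$.
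\end{proposition}

Thus the synchronous algorithm has the largest worst-case stability constant. To solve the recursion, we follow the effect of each draw of the replaced sample separately. This effect grows multiplicatively until the gradients saturate, and additively afterwards. Accordingly, let $\Psi(x)=x$ for $0\le x\le1$ and $\Psi(x)=1+\log x$ for $x>1$.

\begin{proposition}\label{prop:solve}
Let $\gamma_t=c/(t+3)$ and $\tau(j,t)=\min\{t,\ut\}$ for an integer $\ut\ge0$. Put
$g_s=\frac{\alpha_s}{p}\exp\big(\alpha_s+\sum_{t=s+\ut+1}^{T-1}\alpha_t\big)$. Then, with $C_a$ depending only on $a$,
\[
\frac1{C_a}\min\Big\{1,\ \frac pn\sum_{s=0}^{T-1}\min\{1,g_s\}\Big\}\le \E Y_T\le\frac pn\sum_{s=0}^{T-1}\Psi(g_s).
\]
\end{proposition}

The two propositions give our main result for fixed delays.

\begin{theorem}[Stability bound]\label{thm:stab}
Let Assumption~\ref{ass} hold and let $\gamma_t\le c/(t+3)$.

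(a) For every fixed delay path,
\[
\estab\le\frac{2L^2}{\beta n}\min\bigg\{\Big(1+\frac T2\Big)^{a}-1,\ \ (1+a)^2\Big(\frac{p(T+2)}{a}\Big)^{\frac a{1+a}}\bigg\}.
\]

(b) Suppose that $\tau(j,t)\ge\min\{t,\ut\}$ for all $j,t$, where $0\le\ut<T$. Put $D=\ut+1$, $A=(T/D)^a$ and
\[
U=\begin{cases}(pT)^{a/(1+a)}, & pD\le A,\\[2pt] A\,\big(1+\log\min\{D,\,pD/A\}\big), & pD>A.\end{cases}
\]
Then $\estab\le C_a\frac{L^2}{\beta}\frac Un$. If $\gamma_t=c/(t+3)$ and $\tau(j,t)=\min\{t,\ut\}$, then also $\epsilon^*(\bm\tau)\ge \frac{L^2}{C_a\beta}\min\{1,\frac Un\}$.
\end{theorem}

Since $x-1\le(x^k-1)/k$ for $x,k\ge1$, part (a) is smaller than \eqref{eq:old} for all parameter values. It improves the exponent even without delays. Its exponent is also below that of the bounded-loss theorem of \cite{regatti} for every $\bar\tau\ge1$. In particular, stability gives no reason to shrink $c$ as fixed delays grow, although optimization may.

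Part (b) locates the point where delays begin to help. The order of the worst-case stability is unchanged until $\ut+1$ reaches $(T^a/p)^{1/(1+a)}$. Beyond that point it decays like $\ut^{-a}$, up to the stated logarithm.

\begin{remark}\label{rem:zhang}
For serial SGD with uniform sampling, step sizes $c/t$ ($t\ge1$) and $T>n$, the arXiv version of \cite{zhang} states the bound $16L^2\log(n)\,T^a/n^{1+a}$. This cannot hold for all losses satisfying Assumption~\ref{ass}. At $T=2n$ it is $O(\log n/n)$, while Theorem~\ref{thm:stab}(b) and monotonicity in $\gamma_t$ give $\epsilon^*=\Omega(n^{-1/(1+a)})$.
\end{remark}

\section{Generalization under Data-Dependent Delays}

We now let a \emph{scheduler} choose the delay path as a measurable function of $(\mathcal S,\bm\xi)$. Any independent randomness of the scheduler can be included in $\bm\xi$. Let $\bar\tau\ge1$ be an integer. We consider four classes of schedulers.
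\begin{itemize}
\item \emph{Fixed:} the path does not depend on $\mathcal S$.
\item \emph{Causal:} each $\tau(j,t)$ is at most $\bar\tau$, and is determined by $\bm\xi$ and the samples drawn at updates $0,\dots,t$. It may thus depend on the current sample and on all past iterates.
\item \emph{Ordered:} the path is ordered, may depend on all of $\mathcal S$, and need not be bounded.
\item \emph{Arbitrary:} the path is bounded by $\bar\tau$ and may depend on all of $\mathcal S$.
\end{itemize}
In this section we assume $p\le T^{2a}$. Let $B_\infty=P^{2a/(1+2a)}$. Table~\ref{tab} assigns to each class a number $B$, which is roughly the number of bits that the scheduler can transmit to the output. The critical sample size is
\begin{equation}\label{eq:N}
N=\big(P^a\sqrt B\big)^{1/(1+a)} .
\end{equation}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\hline
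Scheduler & $B$ & $N$ when $p=a=1$\\
\hline
Fixed & $1$ & $T^{1/2}$\\
Causal & $\min\{p\bar\tau,\ B_\infty\}$ & $\min\{\bar\tau^{1/4}T^{1/2},\ T^{2/3}\}$\\
Ordered & $(pP^{a})^{2/(3+2a)}$ & $T^{3/5}$\\
Arbitrary & $\min\{(p\bar\tau P^{a})^{2/(3+2a)},\ B_\infty\}$ & $\min\{\bar\tau^{1/10}T^{3/5},\ T^{2/3}\}$\\
\hline
\end{tabular}
\caption{The parameter $B$ of each class. In every row, $B\le N\le B_\infty$.}\label{tab}
\end{table}

A union bound over all delay paths is too costly, because there are exponentially many in $pT$. The next proposition approximates the output using a coarse reference path and a short list of corrections. The approximation also reads only a few samples from a chosen block $G$.

\begin{proposition}\label{prop:sparse}
Let Assumption~\ref{ass} hold. Fix $\mathcal S$, $\bm\xi$, a delay path, a set $G\subseteq\{1,\dots,n\}$ and reference read times $r_0(j,t)\in\{0,\dots,t\}$. Put
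\[
\omega_t=\frac{\gamma_t}{p}\prod_{u=t+1}^{T-1}(1+\alpha_u),\qquad
\lambda(j,t)=\begin{cases}L,&\xi(j,t)\in G,\\ \min\{2L,\ 3\beta L|\Gamma_{r(j,t)}-\Gamma_{r_0(j,t)}|\},&\xi(j,t)\notin G,\end{cases}
\]
and let $W>0$ satisfy $W\ge\sum_{j,t}\omega_t\lambda(j,t)$. For every integer $s\ge1$, there is a list of at most $3s$ triples $(j,t,r(j,t))$ from which a fixed decoder computes a point within distance $2W/\sqrt s$ of $\w_T$. Besides the list, the decoder receives only $s,W,\bm\xi,G,r_0$, the samples outside $G$, and the samples $\z_{\xi(j,t)}$ of the listed pairs.
\end{proposition}

\begin{theorem}[High probability bound]\label{thm:upper}
Let Assumption~\ref{ass} hold, let $\gamma_t\le c/(t+3)$, and suppose that $|f(\w_0;\z)-f(\w_0;\z')|\le M$ for all $\z,\z'$. Take a scheduler in any of the four classes, and let $n\ge N$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
\[
|F(\w_T)-F_n(\w_T)|\le C\log^2\!\Big(\frac{3nT}\delta\Big)\bigg[\sqrt{\frac Bn}+\Big(\frac Nn\Big)^{\frac{1+a}{2+a}}\bigg]\le 2C\log^2\!\Big(\frac{3nT}\delta\Big)\sqrt{\frac Nn},
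\]
where $C$ depends only on $L,\beta,c,M$. For the ordered and arbitrary classes, the bound holds simultaneously for all admissible paths.
\end{theorem}

The bound does not depend on the dimension. Taking $\bar\tau=T$ in the last class covers every delay path, with $N=(pT)^{2a/(1+2a)}$. This is the sample size of Theorem~\ref{thm:stab}(a) with $a$ replaced by $2a$. Our last result shows that $N$ is the correct threshold in each data-dependent class.

\begin{theorem}[Lower bound]\label{thm:lower}
For all $L,\beta,c>0$ there are $C_0,\epsilon_0>0$ with the following property. Consider the causal, ordered or arbitrary class. Let $\gamma_t=c/(t+3)$, let $T\ge C_0$, and let $n$ be a multiple of $p$ with $n\le N/(\log T)^{C_0}$. Then there are a distribution, a loss satisfying Assumption~\ref{ass} with $M=0$, and a scheduler in the class such that
\[
F(\w_T)-F_n(\w_T)\ge\epsilon_0\qquad\text{with probability at least }1-3/T .
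\]
For the ordered class, the scheduler uses only the delays $0$ and $1$.
\end{theorem}

For fixed $p$, the threshold of the ordered class exceeds $T^{a/(1+a)}$ by a power of $T$. Between these two sample sizes, every fixed path has vanishing expected generalization error, while one-step delays chosen from the data can force a constant error. Longer ordered delays raise the threshold by at most logarithmic factors.

\section{Conclusion}

We computed the worst-case stability of distributed asynchronous SGD on nonconvex losses, and found that fixed delays never increase it. For three classes of data-dependent delays, we determined the sample size needed for generalization up to logarithmic factors. Theorems~\ref{thm:upper} and~\ref{thm:lower} match at constant accuracy; we do not claim that the rate of decay for $n\gg N$ is optimal. The loss in Theorem~\ref{thm:lower} has exponentially large dimension, and the thresholds in moderate dimension remain open.

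\appendix
\section{Proofs of Main Results}

We prove the results in the order in which they were stated. Constants $C$ may change from line to line and depend only on $L,\beta,c,M$. Constants $C_a$ depend only on $a$.

\subsection{Proof of Proposition~\ref{prop:exact}}

Let $J$ be the worker holding the replaced sample, and let $I_t$ indicate that this sample is drawn at update $t$. These variables have the stated law. At update $t$, the gradients of worker $j$ in the two runs differ by at most
\[
\min\big\{2L,\ \beta\|\w_{r(j,t)}-\w'_{r(j,t)}\|+2LI_t\mathbf 1_{\{j=J\}}\big\}.
\]
By induction, $\|\w_t-\w_t'\|\le(2L/\beta)Y_t$. Hence $\estab\le(2L^2/\beta)\E Y_T$.

For equality, take $d=1$, $w_0=0$ and the sample space $\{0,+,-\}$. All iterates lie in $[-L\Gamma_T,L\Gamma_T]$. On this interval, set
\[
-f'(w;0)=\operatorname{sign}(w)\min\{\beta|w|,L\},\qquad -f'(w;\pm)=\pm L .
\]
Outside the interval, let each derivative return linearly to zero with slope $\pm\beta$ and then stay zero. The antiderivatives are bounded, so they satisfy Assumption~\ref{ass} after adding a constant. For $\mathcal S=(+,0,\dots,0)$ and $\mathcal S'=(-,0,\dots,0)$, induction in \eqref{eq:update} gives $w_t=-w_t'=LY_t/\beta$. Thus $f(w_T;-)-f(w'_T;-)=2L^2Y_T/\beta$.

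Finally, $Y_t$ is nondecreasing in $t$, and the right side of \eqref{eq:Y} is nondecreasing in $\alpha_t$ and in the earlier values of $Y$. By induction, increasing a learning rate or a read time cannot decrease $Y_T$. \qed

\subsection{Proof of Proposition~\ref{prop:solve}}

All sequences are taken to be zero at nonpositive times.

\emph{Upper bound.} Define
\begin{equation}\label{eq:impulse}
Y^{(s)}_{t+1}=Y^{(s)}_t+\alpha_t\min\{1,Y^{(s)}_{t-\ut}\}+\frac{\alpha_s}{p}\mathbf 1_{\{t=s\}} .
\end{equation}
The map $x\mapsto\min\{1,x\}$ is nondecreasing and subadditive on $[0,\infty)$. Hence $Y_t\le\sum_sI_sY^{(s)}_t$ by induction, and it suffices to show that $Y^{(s)}_T\le\Psi(g_s)$.

For $s<t\le s+\ut+1$ we have $Y_t^{(s)}=\alpha_s/p\le\Psi(e^{\alpha_s}\alpha_s/p)$. This inequality follows from the monotonicity of $\Psi$ if $\alpha_s/p\le1$; otherwise its right side exceeds $\alpha_s$. For $t\ge s+\ut+1$ we have $Y^{(s)}_{t+1}\le Y^{(s)}_t+\alpha_t\min\{1,Y^{(s)}_t\}$. For $u\ge0$, the derivative of $u\mapsto\Psi(xe^u)$ is $\min\{1,xe^u\}\ge\min\{1,\Psi(x)\}$. Therefore
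\[
\Psi(x)+\alpha_t\min\{1,\Psi(x)\}\le\Psi(xe^{\alpha_t}),
\]
and induction gives $Y^{(s)}_T\le\Psi(g_s)$.

\emph{Lower bound.} Let $Z^{(s)}$ solve \eqref{eq:impulse} with $\min\{1,x\}$ replaced by $x$. If $Y_T\le1/2$, then each minimum in \eqref{eq:Y} is at least $Y_{t-\ut}+\frac12I_t\mathbf 1_{\{j=J\}}$, and so $Y_T\ge\frac12\sum_sI_sZ_T^{(s)}$. Put $b_s=\min\{1,Z^{(s)}_T\}$. In all cases,
\[
2Y_T\ge\min\Big\{1,\sum_sI_sb_s\Big\}\ge1-\prod_s(1-I_sb_s).
\]
By independence, $2\E Y_T\ge1-\exp(-\frac pn\sum_sb_s)\ge\frac12\min\{1,\frac pn\sum_sb_s\}$.

It remains to compare $Z=Z^{(s)}$ with $g_s$. This sequence equals $\alpha_s/p$ on $[s+1,s+\ut+1]$. Fix $t\ge s+\ut+1$. Between times $t-\ut$ and $t$, it grows only at steps $u\ge\max\{t-\ut,\ut+1\}\ge t/2$, each time by a factor of at most $1+\alpha_u\le e^{2\alpha_t}$. So $Z_{t-\ut}\ge e^{-2\ut\alpha_t}Z_t$, and
\[
\log\frac{Z_{t+1}}{Z_t}\ge\log\big(1+\alpha_te^{-2\ut\alpha_t}\big)\ge\alpha_t-(2\ut+1)\alpha_t^2 .
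\]
Since $(2\ut+1)\sum_{t>\ut}\alpha_t^2\le2a^2$, we obtain $Z_T\ge e^{-2a^2-a}g_s$. \qed

\subsection{Proof of Theorem~\ref{thm:stab}}

By the monotonicity in Proposition~\ref{prop:exact}, we may assume that $\gamma_t=c/(t+3)$ and $\tau(j,t)=\min\{t,\ut\}$, with $\ut=0$ in part (a). For every $t_*>0$,
\begin{equation}\label{eq:int}
\sum_{u\ge1}\Psi\big((t_*/u)^{1+a}\big)\le t_*\int_0^\infty\Psi(u^{-1-a})\,du=t_*\Big(2+a+\frac1a\Big)=\frac{(1+a)^2}{a}\,t_* .
\end{equation}

(a) By \eqref{eq:Y}, $\E Y_{t+1}\le(1+\alpha_t)\E Y_t+\alpha_t/n$. Hence $n\E Y_T\le\prod_t(1+\alpha_t)-1\le(1+T/2)^a-1$, which gives the first bound. Next, $g_s\le(t_*/(s+2))^{1+a}$ for $t_*=(a(T+2)^a/p)^{1/(1+a)}$. Proposition~\ref{prop:solve} and \eqref{eq:int} give the second bound.

(b) For $u=s+1\in\{1,\dots,T\}$, the number $g_s$ is within a factor $C_a$ of
\[
x_u=\frac1{pu}\Big(\frac{T}{\max\{u,D\}}\Big)^a=\min\Big\{\frac{A}{pu},\ \Big(\frac{t_*}u\Big)^{1+a}\Big\},\qquad t_*=\Big(\frac{T^a}p\Big)^{\frac1{1+a}}\le T .
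\]
Both $\Psi$ and $\min\{1,\cdot\}$ are concave and vanish at zero. So it suffices to show that $\sum_u\Psi(x_u)\le C_aU/p$ and $\sum_u\min\{1,x_u\}\ge U/(C_ap)$.

Suppose that $pD\le A$. Then $1\le D\le t_*=U/p$, and $x_u\ge1$ for all $u\le t_*$. The lower estimate follows, and the upper one is \eqref{eq:int}.

Suppose that $pD>A$. The terms with $u>D$ contribute at most $A/(ap)$ to either sum. For $u\le D$ we have $x_u=A/(pu)$. If $A\le p$, these terms sum to order $(A/p)(1+\log D)$. If $A>p$, the terms with $u\le A/p$ contribute between $A/(2p)$ and $2A/p$ to either sum. The remaining terms contribute $(A/p)\sum_{A/p<u\le D}1/u$. The total is then of order $(A/p)(1+\log(pD/A))$. \qed

\subsection{Proof of Proposition~\ref{prop:sparse}}

We construct a random trajectory with $\hat\w_0=\w_0$. Given $\hat\w_0,\dots,\hat\w_t$, put
\begin{gather*}
\mathbf b_{j,t}=\mathbf 1_{\{\xi(j,t)\notin G\}}\nabla f(\hat\w_{r_0(j,t)};\z_{\xi(j,t)}),\qquad
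\mathbf d_{j,t}=\nabla f(\hat\w_{r(j,t)};\z_{\xi(j,t)})-\mathbf b_{j,t},\\
\pi_{j,t}=\min\{1,\ s\,\omega_t\|\mathbf d_{j,t}\|/W\}.
\end{gather*}
Draw $\zeta_{j,t}\sim\text{Bernoulli}(\pi_{j,t})$, conditionally independently over $j$, and set
\[
\hat\w_{t+1}=\hat\w_t-\frac{\gamma_t}p\sum_{j=1}^p\Big(\mathbf b_{j,t}+\frac{\zeta_{j,t}}{\pi_{j,t}}\mathbf d_{j,t}\Big),
\]
where the last term is zero if $\pi_{j,t}=0$. List the triples with $\zeta_{j,t}=1$. The decoder runs this recursion. It needs $\mathbf d_{j,t}$ and $\pi_{j,t}$ only for listed pairs, so it uses only the stated information.

Since $\|\mathbf b_{j,t}\|\le L$ and $\|\mathbf d_{j,t}\|\le2L$, we have $\E\|\hat\w_{t+1}-\hat\w_t\|\le3L\gamma_t$. By smoothness, this gives $\E\|\mathbf d_{j,t}\|\le\lambda(j,t)$ when $\xi(j,t)\notin G$. When $\xi(j,t)\in G$, the same bound follows from the Lipschitz condition. So the expected length of the list is at most $s$.

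Let $V_t=\max_{u\le t}\E\|\hat\w_u-\w_u\|^2$. The conditional mean of $\hat\w_{t+1}$ is the update \eqref{eq:update} applied to $\hat\w$. By smoothness and Minkowski's inequality, its mean squared distance from $\w_{t+1}$ is at most $(1+\alpha_t)^2V_t$. Adding the conditional variance,
\[
V_{t+1}\le(1+\alpha_t)^2V_t+\frac{\gamma_t^2}{p^2}\sum_j\E\big[\|\mathbf d_{j,t}\|^2(\pi_{j,t}^{-1}-1)\big].
\]
Unrolling this recursion gives
\[
V_T\le\sum_{j,t}\omega_t^2\,\E\big[\|\mathbf d_{j,t}\|^2(\pi_{j,t}^{-1}-1)\big]\le\frac Ws\sum_{j,t}\omega_t\E\|\mathbf d_{j,t}\|\le\frac{W^2}s .
\]
By Markov's inequality, the list is longer than $3s$ with probability at most $1/3$, and the error exceeds $2W/\sqrt s$ with probability at most $1/4$. Some outcome avoids both events. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

We begin with notation for the three data-dependent classes, which the next proof also uses. Let $h=1$ for the ordered class and $h=\bar\tau$ otherwise. Let $t_0=N/p$ for the causal class and $t_0=B/p$ otherwise. Then
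\begin{equation}\label{eq:id}
p\le B\le pt_0\le N\le B_\infty\le P,\qquad \min\{1,h/t_0\}\,(T/t_0)^a=\sqrt B .
\end{equation}
The inequalities follow from $B_\infty^{a+1/2}=P^a$ and from $p\le B_\infty$, which is the assumption $p\le T^{2a}$. If $ph\ge B_\infty$, then $B=pt_0=N=B_\infty$, and the identity follows. Otherwise $ph\le B$, so the left side of the identity is $phP^a/(pt_0)^{1+a}$. This equals $\sqrt B$ by Table~\ref{tab} and \eqref{eq:N}.

Condition on $\bm\xi$, and put $\Lambda=\log(3nT/\delta)$. Since $p\omega_t\le c(T+2)^a(t+3)^{-1-a}$, for every real $x>0$ we have
\begin{equation}\label{eq:tail}
\sum_{t\ge\lfloor x\rfloor}p\,\omega_t\le C(T/x)^a .
\end{equation}
All iterates lie in the ball $\mathcal W$ of radius $L\Gamma_T$ around $\w_0$. For $\w\in\mathcal W$, the oscillation of $f(\w;\cdot)$ is at most $M+2L^2\Gamma_T\le C\Lambda$.

\emph{Step 1: reference paths.} We construct a family $\mathcal R$ of reference paths with $\log|\mathcal R|\le CB\Lambda^2$. It depends on $\mathcal S$ only through the samples drawn before update $\lfloor N/p\rfloor$. For each path under consideration, it contains an $r_0$ with
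\begin{equation}\label{eq:ref}
\sum_{j,t}\omega_t\min\{2L,\ 3\beta L|\Gamma_{r(j,t)}-\Gamma_{r_0(j,t)}|\}\le C\sqrt B .
\end{equation}
For a fixed scheduler, take $r_0=r$. In the other classes, take $r_0(j,t)=r(j,t)$ for $t<\lfloor t_0\rfloor$. For a causal scheduler, these values are determined by the samples drawn before update $\lfloor N/p\rfloor$. For the other two classes, they have at most $T^{pt_0}=T^B$ possibilities.

Now let $t\ge\lfloor t_0\rfloor$, so that $t\ge t_0/2$. In the causal and arbitrary classes, take $r_0(j,t)=t$. If $h\le t/2$, then $\Gamma_t-\Gamma_{r(j,t)}\le2ch/t$, and otherwise $2L\le4Lh/t$. So the minimum in \eqref{eq:ref} is at most $C\min\{1,h/t_0\}$.

In the ordered class, let $r_0(j,t)$ be the least $u$ with $\lfloor t_0\Gamma_u\rfloor=\lfloor t_0\Gamma_{r(j,t)}\rfloor$. The minimum in \eqref{eq:ref} is then at most $C/t_0$. For each worker, the integer sequence $\lfloor t_0\Gamma_{r(j,t)}\rfloor$ is nondecreasing, so it is determined by the first time it reaches each positive level. This leaves at most $(T+1)^{pt_0\Gamma_T}\le e^{CB\Lambda^2}$ possibilities. In all three classes, \eqref{eq:ref} now follows from \eqref{eq:tail} and \eqref{eq:id}.

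\emph{Step 2: blocks.} Put
\[
\epsilon=(N/n)^{\frac{1+a}{2+a}},\qquad t_1=\epsilon n/p\ge N/p,\qquad k=\min\{n,\lceil B/\epsilon^2\rceil\}.
\]
Set aside the indices drawn before update $\lfloor t_1\rfloor$; there are at most $\epsilon n$ of them. Divide the other indices into at most $2n/k$ blocks of size at most $k$. By \eqref{eq:ref}, Proposition~\ref{prop:sparse} applies to each block $G$ with
\[
W_G=C\sqrt B+L\sum_{(j,t):\,\xi(j,t)\in G}\omega_t ,
\]
where we take $C\ge1$. This number does not depend on the data. By \eqref{eq:tail} and \eqref{eq:N},
\begin{equation}\label{eq:sumW}
\sum_GW_G\le \frac{Cn\sqrt B}{k}+C\Big(\frac T{t_1}\Big)^a=Cn\Big(\frac{\sqrt B}k+\frac{\epsilon^2}{\sqrt B}\Big).
\end{equation}

\emph{Step 3: chaining within a block.} Fix $G$ and condition on the samples outside $G$. This determines $\mathcal R$. For a function $\phi$ on the sample space, write $\mathcal E(\phi)=\sum_{i\in G}(\phi(\z_i)-\E_\z\phi(\z))$.

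Suppose that $\phi$ has oscillation at most $\Omega$ and depends on $(\z_i)_{i\in G}$ only through $s$ prescribed coordinates. Condition on these coordinates, and apply Hoeffding's inequality to the others. With probability at least $1-2e^{-2y}$,
\begin{equation}\label{eq:hoef}
|\mathcal E(\phi)|\le\Omega\big(\min\{s,k\}+\sqrt{ky}\big)\le\Omega\sqrt k\,(\sqrt s+\sqrt y).
\end{equation}

Let $s_l=2^l\lceil B\Lambda\rceil$ for $0\le l\le l^*=\lceil\log_2n\rceil$. A \emph{message of level $l$} is a member of $\mathcal R$ together with a list of at most $3s_l$ triples. There are at most $|\mathcal R|(pT^2+1)^{3s_l}\le e^{Cs_l\Lambda}$ such messages. Decode each one by Proposition~\ref{prop:sparse}, with parameters $s_l$ and $W_G$, and project the result onto $\mathcal W$. Malformed messages are decoded as $\w_0$. Each decoded point depends on at most $3s_l$ prescribed samples of $G$.

At level $0$, apply \eqref{eq:hoef} to $f(\hat\w;\cdot)$ for each decoded point $\hat\w$; here $\Omega\le C\Lambda$. At level $l\ge1$, consider each pair of messages of levels $l$ and $l-1$, with decoded points $\hat\w$ and $\hat\w'$. Apply \eqref{eq:hoef} to
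\[
\big(f(\hat\w;\cdot)-f(\hat\w';\cdot)\big)\,\mathbf 1\big\{\|\hat\w-\hat\w'\|\le4W_G/\sqrt{s_{l-1}}\big\},
\]
for which $\Omega\le8LW_G/\sqrt{s_{l-1}}$. Take $y=Cs_l\Lambda$ at level $l$, with $C$ large. By a union bound, all these inequalities hold with probability at least $1-\delta/n$. They give $|\mathcal E|\le C\Lambda^2\sqrt{kB}$ at level $0$, and $|\mathcal E|\le CW_G\sqrt{k\Lambda}$ at every other level.

On this event, take any path under consideration. Proposition~\ref{prop:sparse} supplies, for every $l$, a decoded point of level $l$ within $2W_G/\sqrt{s_l}$ of $\w_T$. Telescope $f(\w_T;\cdot)$ along these points. The remainder after level $l^*$ contributes at most $4kLW_G/\sqrt{s_{l^*}}\le4LW_G\sqrt k$. Therefore
\[
|\mathcal E(f(\w_T;\cdot))|\le C\Lambda^2\sqrt k\,W_G .
\]

\emph{Step 4: summing over blocks.} With probability at least $1-\delta$, the last inequality holds for all blocks. The indices set aside contribute at most $C\Lambda\epsilon n$. By \eqref{eq:sumW} and the choice of $k$,
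\[
|F(\w_T)-F_n(\w_T)|\le C\Lambda^2\Big(\epsilon+\sqrt{B/k}+\epsilon^2\sqrt{k/B}\Big)\le C\Lambda^2\big(\epsilon+\sqrt{B/n}\big).
\]
The second inequality of the theorem follows from $B\le N\le n$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

The iterate has four parts, $\w=(x,u,v,y)$. The scalar $x$ is a clock, and $u$ records the samples drawn so far. Similar training sets give records that are too close for a smooth loss to separate in time. The scheduler therefore writes into $v$ a codeword that tells them apart. Once $(u,v)$ identifies the training set, one coordinate of $y$ grows and lowers the loss on exactly that set.

\emph{Step 1: parameters.} Take $h$ and $t_0$ as in \eqref{eq:id}. Put $\Lambda=\log(nT)$; since $n\le P\le T^{1+2a}$, this is of order $\log T$. We write $\gtrsim$ for an inequality that holds up to a factor $C\Lambda^C$. All constants below are independent of $C_0$, which is chosen last. Set
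\[
\mu=\frac Nn\ge(\log T)^{C_0},\qquad \theta=\max\Big\{1,\frac{t_0}\mu\Big\},\qquad Q=\max\Big\{1,\Big\lfloor\frac{B}{32\mu\Lambda}\Big\rfloor\Big\},\qquad K=Qn^2T .
\]
By \eqref{eq:id}, we have $T/m\ge\mu$, $B/\mu\le p\theta$ and $Q\le\min\{B,p\theta\}$. Also $\theta\le m$, with equality in the causal class.

Let $T_0=\lceil m\Lambda\rceil$ and $T_1=T_0+4m$. Then $T/T_1\gtrsim\mu$, so this ratio is as large as we need. Let $s_0=T_0$ in the causal class and $s_0=0$ otherwise. Put
\[
k=\lceil\min\{h,\theta\}/2\rceil,\qquad q=\lceil\theta/k\rceil+2,\qquad s_i=s_0+ik\quad(0\le i\le q).
\]
Then $2k-1\le h$, $s_q-s_2\ge\theta$, and $s_q\le s_0+4\theta\le\min\{T_1,C\Lambda\theta\}$. Finally, with a small constant $\eta_0>0$, let
\[
\ell=\frac L5,\quad R=\frac\ell\beta,\quad \epsilon_0=\frac{\beta R^2}{96},\quad \beta'=\beta\Big(1-\frac1\Lambda\Big),\quad \eta=\frac{\eta_0}\Lambda,\quad \Delta=\ell k\gamma_{s_q},\quad \rho=\Lambda^2\Big(\frac{T_1}T\Big)^a .
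\]
We have $\Delta\le\ell c$ and $\Delta\gtrsim\min\{1,h/\theta\}$. For large $C_0$, also $\rho\le1$ and $\beta'\ge3\beta/4$.

\emph{Step 2: the data.} Let $\mathcal D$ be uniform on $\{1,\dots,K\}$. Divide this set into $Q$ equal buckets, and let $b(z)$ be the bucket of $z$. Each of the following events fails with probability at most $1/T$.
\begin{enumerate}
\item[(i)] The $n$ samples are distinct.
\item[(ii)] Every sample is drawn before update $T_0$.
\item[(iii)] During the updates $s_2\le t<s_q$, every bucket is drawn at least $p\theta/(8Q)$ times.
\end{enumerate}
For (i) and (ii), the failure probabilities are at most $n^2/K$ and $ne^{-T_0/m}$. Event (iii) is certain if $Q=1$. If $Q>1$, reveal one at a time the draws of the first $\lceil\theta/2\rceil$ updates of the window. Since $\theta\le m$, each draw has conditional probability at least $1/2$ of selecting an index not yet revealed, whose value is then uniform. So the count of a given bucket stochastically dominates a binomial variable with mean at least $p\theta/(4Q)\ge8\Lambda$. By the Chernoff bound, the count is below $p\theta/(8Q)$ with probability at most $e^{-\Lambda}$. There are $Q\le n$ buckets, which proves the claim.

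\emph{Step 3: the code.} Let $\mathcal X$ be the family of $n$-element subsets of $\{1,\dots,K\}$, and let $\kappa=Q/(16\log(K+1))$. There are vectors $\sigma^X\in\{\pm1\}^Q$, $X\in\mathcal X$, such that
\[
0<|X'\setminus X|\le\kappa\quad\Longrightarrow\quad\sigma^X\text{ and }\sigma^{X'}\text{ differ in more than }Q/4\text{ places}.
\]
Choose them greedily. Each $X$ has fewer than $(K+1)^{2\kappa}=e^{Q/8}$ such neighbors $X'$. By Hoeffding's inequality, each neighbor excludes at most a fraction $e^{-Q/8}$ of the sign vectors, so a choice always remains.

Put $\rho_u=3\rho/\sqrt\kappa$ and $\rho_v=6\rho/\sqrt Q$. In $\mathbb R^K\times\mathbb R^Q$, define the closed convex sets
\begin{align*}
\mathcal K_X&=\{(u,v):\ u_z\ge0\text{ for }z\in X,\ \ u_z=0\text{ for }z\notin X,\ \ \sigma_b^Xv_b\ge0\text{ for all }b\},\\
\mathcal C_X&=\{(u,v)\in\mathcal K_X:\ u_z\ge\rho_u\text{ for }z\in X,\ \ \sigma_b^Xv_b\ge\rho_v\text{ for all }b\}.
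\end{align*}
If $X'\ne X$, then either $|X'\setminus X|>\kappa$ or more than $Q/4$ signs differ. Hence
\begin{equation}\label{eq:sep}
\dist(\mathcal K_X,\mathcal C_{X'})\ge3\rho\qquad(X'\ne X).
\end{equation}

\emph{Step 4: the loss.} We use three auxiliary functions.
\begin{itemize}
\item $H_\nu$ is the Huber function on $[0,\infty)$ with $H_\nu(0)=0$ and $H_\nu'(s)=\min\{\beta's,\nu\}$.
\item For a closed convex set $\mathcal C$, let $\psi_r(\cdot;\mathcal C)=(1-\dist(\cdot,\mathcal C)^2/r^2)_+^2$. Its gradient at $w$ is $4r^{-2}(1-\dist(w,\mathcal C)^2/r^2)_+(\Pi_{\mathcal C}w-w)$, where $\Pi_{\mathcal C}$ is the projection. This gradient is bounded by $4/r$ and is $12/r^2$-Lipschitz.
\item $\chi:\mathbb R\to[-1,1]$ is smooth and vanishes outside $(\ell\Gamma_{s_0},\ell\Gamma_{s_q})$. It satisfies $\chi(\ell\Gamma_{s_i})=(-1)^i$ for $0<i<q$, and $\chi'(\ell\Gamma_{s_i})=0$ for $0\le i\le q$. These points are at least $\Delta$ apart, so we can take $|\chi'|\le C/\Delta$ and $|\chi''|\le C/\Delta^2$.
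\end{itemize}
Let $y\in\mathbb R^{\mathcal X}$, with basis vectors $e_X$, and let $\mathcal Y_X=\{se_X:s\ge3R\}$. Take $\w_0=0$ and define
\begin{align*}
-f_0(\w;z)={}&\ell x+\ell u_z+\sum_{b=1}^QH_{\ell/\sqrt Q}(|v_b|)+H_\ell(\|y\|)\\
&+\eta\Delta^2\chi(x)\tanh(v_{b(z)}/\Delta)&&\text{(writer)}\\
&+\eta\rho^2\sum_{X\in\mathcal X}\psi_\rho\big((u,v);\mathcal C_X\big)\tanh(y_X/\rho)&&\text{(detector)}\\
&+2\epsilon_0\sum_{X\in\mathcal X:\,z\in X}\psi_R(y;\mathcal Y_X).&&\text{(readout)}
\end{align*}
The detector summands have disjoint supports by \eqref{eq:sep}. So do the readout summands, since the rays $\mathcal Y_X$ are $3\sqrt2R$ apart. Hence the writer and the detector are $C\eta$-Lipschitz and $C\eta$-smooth. The readout is $\ell/12$-Lipschitz and $\beta/4$-smooth, and it vanishes for $\|y\|\le2R$.

Each of the four terms in the first line is $\ell$-Lipschitz. The two Huber terms are $\beta'$-smooth and act on different variables. For $\|y\|\ge2R$, the Hessian of $H_\ell(\|y\|)$ has norm at most $\ell/\|y\|\le\beta/2$. So the Huber terms and the readout together are $\beta'$-smooth. For small $\eta_0$, it follows that $f_0$ is $L$-Lipschitz and $(\beta-\beta/(2\Lambda))$-smooth. Also $f_0(0;z)=0$.

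To make the loss nonnegative, set $f=\Phi\circ f_0$ with $\Phi(s)=\int_{-\infty}^s\Phi'$. Here $\Phi'=1$ on $[-L^2\Gamma_T,\infty)$, and to the left $\Phi'$ falls linearly to zero with slope $\beta/(2\Lambda L^2)$ and then stays zero. Then $f$ satisfies Assumption~\ref{ass} with $M=0$. On the ball of radius $L\Gamma_T$, which contains all iterates, $f-f_0$ is a constant. We may therefore compute with $f_0$.

\emph{Step 5: the scheduler.} From now on, $X$ denotes the set of values drawn before update $T_0$. If $|X|\ne n$, the scheduler uses no delays. Otherwise, a worker that draws $z$ at update $t$ is given the following read time.
\begin{itemize}
\item For $t<s_0$ or $t\ge s_q$, it reads at time $t$.
\item For $s_0\le t<s_1$, it reads at time $s_0$.
\item For $s_i\le t<s_{i+1}$ with $1\le i<q$, it reads at the time $r\in\{s_{i-1},s_i\}$ that maximizes $\sigma^X_{b(z)}\chi(\ell\Gamma_r)$.
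\end{itemize}
All delays are at most $2k-1\le h$. When $h=1$, the path is automatically ordered. When $s_0=T_0$, the scheduler is causal. Every read time $r$ satisfies $\chi'(\ell\Gamma_r)=0$ and $\sigma^X_{b(z)}\chi(\ell\Gamma_r)\ge0$, and the last quantity equals $1$ for $s_2\le t<s_q$.

Assume (i)--(iii), so that $X$ is the training set. We claim that, for all $t$,
\[
x_t=\ell\Gamma_t,\qquad (u_t,v_t)\in\mathcal K_X,\qquad y_t\in\mathbb R_+e_X .
\]
Suppose that this holds up to time $t$, and consider a point read at update $t$. The detector summands with $X'\neq X$ vanish near this point by \eqref{eq:sep}. So do the readout summands with $X'\ne X$. Since $\chi'$ vanishes there, only the term $\ell x$ moves the clock. The $(u,v,y)$-gradient of every term of $-f_0$ lies in the cone $\mathcal K_X\times\mathbb R_+e_X$. For the writer, this follows from the choice of read time. For the detector and the readout, it holds because projecting onto $\mathcal C_X$ or $\mathcal Y_X$ only increases $u_z$ ($z\in X$), $\sigma_b^Xv_b$ and $y_X$. This proves the claim. It also shows that these coordinates are nondecreasing, and that we may discard terms when bounding their increments from below.

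We will use the following growth estimate. Suppose that $\phi_s\ge0$, where $s\ge1$, and that $\phi_{t+1}\ge\phi_t+\gamma_t\min\{\beta'\phi_t,\nu\}$ for $t\ge s$. Then
\begin{equation}\label{eq:grow}
\phi_t\ge\min\big\{\nu/\beta',\ C^{-1}(t/s)^a\phi_s\big\}\qquad(s\le t\le T).
\end{equation}
Indeed, $\prod_{i=s}^{t-1}(1+\beta'\gamma_i)\ge C^{-1}(t/s)^a$, because $\sum_i\gamma_i^2\le C$ and $(\beta-\beta')\Gamma_T\le C$.

\emph{Step 6: $(u,v)$ lies in $\mathcal C_X$ from time $T_1$ on.} Note that $1/\rho\gtrsim(T/m)^a=(P/n)^a$ and $\kappa\gtrsim B/\mu$. By (ii), at time $T_1$ every $z\in X$ has $u_z\ge\ell\gamma_{T_1}/p\gtrsim1/n$. By \eqref{eq:N},
\begin{equation}\label{eq:uratio}
\frac{u_z}{\rho_u}\gtrsim\sqrt{\frac B\mu}\,\frac{P^a}{n^{1+a}}=\mu^{a+1/2}.
\end{equation}
Next, fix a bucket $b$. As long as $|v_b|\le\Delta$, each draw counted in (iii) increases $\sigma_b^Xv_b$ by at least $\gamma_{s_q}\eta\Delta\tanh'(1)/p$. So at time $s_q$,
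\[
\sigma^X_bv_b\ge\min\Big\{\Delta,\ \frac{\theta\gamma_{s_q}\eta\Delta\tanh'(1)}{8Q}\Big\}\gtrsim\frac{\min\{1,h/\theta\}}{Q}.
\]
There are no delays after time $s_q$, so \eqref{eq:grow} applies with $\nu=\ell/\sqrt Q$. Since $T_1/s_q\gtrsim m/\theta$, at time $T_1$ we have
\begin{equation}\label{eq:vratio}
\frac{\sigma_b^Xv_b}{\rho_v}\gtrsim\min\bigg\{\Big(\frac Tm\Big)^a,\ \frac{\min\{1,h/\theta\}(T/\theta)^a}{\sqrt Q}\bigg\}\ge\mu^a .
\end{equation}
To check the last inequality, recall that $T/m\ge\mu$. If $\theta=t_0/\mu$, the second entry is at least $\mu^a\sqrt{B/Q}\ge\mu^a$ by \eqref{eq:id}. If $\theta=1$, then $Q\le p$, and the second entry is at least $T^a/\sqrt p=(B_\infty/p)^{a+1/2}\ge\mu^a$.

For large $C_0$, the ratios in \eqref{eq:uratio} and \eqref{eq:vratio} exceed $1$. By monotonicity, $(u_t,v_t)\in\mathcal C_X$ for all $t\ge T_1$.

\emph{Step 7: the generalization error.} From time $T_1$ on, the detector increases $y_X$ by $\gamma_t\eta\rho\tanh'(y_X/\rho)$ at update $t$. So at time $2T_1$,
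\[
y_X\ge\min\{\rho,\ \eta\rho\tanh'(1)(\Gamma_{2T_1}-\Gamma_{T_1})\}\ge\frac{\rho}{C\Lambda}.
\]
Let $T_2=\lceil T/C_1\rceil$, where the constant $C_1$ is chosen so that $\Gamma_T-\Gamma_{T_2}\ge3/\beta$ for all large $T$. For large $C_0$ we have $T_2\ge2T_1$. By \eqref{eq:grow} with $\nu=\ell$ and the definition of $\rho$, at time $T_2$,
\[
y_X\ge\min\{\ell/\beta',\ \Lambda/C\}=\ell/\beta' .
\]
Afterwards $y_X$ gains at least $\ell\gamma_t$ at update $t$. Thus $y_X\ge3\ell/\beta=3R$ at time $T$, that is, $y_T\in\mathcal Y_X$.

The writer vanishes at $\w_T$. The part of $f(\w_T;z)$ that depends on $z$ is therefore $-\ell u_z-2\epsilon_0\mathbf 1_{\{z\in X\}}$. It is at most $-2\epsilon_0$ on $X$ and is zero elsewhere. Hence
\[
F(\w_T)-F_n(\w_T)\ge2\epsilon_0(1-n/K)\ge\epsilon_0
\]
whenever (i)--(iii) hold, which happens with probability at least $1-3/T$. \qed

\end{document}
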